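# Natural Actor-Critic with General Policy Classes Needs Only Logarithmically Many Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compatible critic of a natural actor-critic (NAC) algorithm uses base functions that move with the policy. Both the nested-loop and the two time-scale design therefore collect new data after every actor step. For nonlinear policy classes under compatible function approximation, the known guarantees use a number of sampling rounds that is polynomial in $1/\epsilon$. We show that logarithmically many rounds suffice when the restart distribution covers the compatible features.

Let $H$ be the effective horizon and $m$ the number of actions. If the approximation error is small at every state, a lazy version of NAC finds an $\epsilon$-optimal policy in $O(H\log m\log(1/\epsilon))$ rounds, with $\tilde O(\epsilon^{-2})$ samples and polynomial computation. The number of rounds does not depend on the dimension, smoothness or conditioning of the policy class, and the Fisher matrix may be singular. Under the same assumptions, every algorithm with polynomial sample complexity needs $\tilde\Omega(H)$ rounds. If the approximation error is small only in mean square, a second version needs $O(\log^2(1/\epsilon))$ rounds for fixed problem parameters. The main tool is a Harnack inequality: in step $t$ of natural policy gradient, no action probability grows by more than a factor $e^{O(H\log m)/t}$.

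## 1 Introduction

Natural actor-critic algorithms (Kakade, 2001; Peters and Schaal, 2008) optimize a parameterized policy $\pi_w$ by alternating two operations. The critic fits the advantage function by a linear combination of the scores $\nabla_w\log\pi_w$, called compatible features (Sutton et al., 1999). The actor then moves $w$ along the fitted coefficient vector. If the fit is good, this finds a globally near-optimal policy even for a nonlinear parameterization (Agarwal et al., 2021).

Every actor step changes the critic's target, its sampling distribution and its base functions. The two standard designs respond by making the critic faster than the actor. The *nested-loop* design draws a new batch for each actor step. The *two time-scale* design, analyzed in finite time by Xu, Wang and Liang (2020), draws one sample per step and gives the critic the larger stepsize.

In both designs, the number of *rounds* of sampling is at least the number of actor steps. This number is large, because compatibility is a first-order property and only justifies short steps. Rounds matter in their own right: samples within a round can be drawn in parallel, while each new round requires a new deployment. Practical methods such as PPO take many actor steps per batch (Schulman et al., 2017).

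*This paper asks how often the critic needs new data, and shows that it needs them exponentially less often than either design provides them.*

### 1.1 Our Contributions

We study a lazy NAC algorithm that keeps a batch of episodes for many actor steps and refits the critic to that batch as the base functions move. The table compares the dependence on $\epsilon$ of guarantees for general smooth policy classes. All hold up to an approximation error. FND stands for uniform non-degeneracy of the Fisher matrix.

| Reference | Conditioning | Rounds | Samples |
|---|---|---|---|
| Xu, Wang and Liang (2020) | ridge term | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ |
| Wang et al. (2024) | FND | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-3})$ |
| Agarwal et al. (2021) | relative condition number | $O(\epsilon^{-2})$ | $O(\epsilon^{-6})$ |
| Mondal and Aggarwal (2024) | FND | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ |
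| Masiha et al. (2022) | FND | $O(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-2})$ |
| **Theorem 2** (statewise error) | feature coverage | $O(\log\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ |
| **Theorem 3** (mean-square error) | feature coverage | $O(\log^2\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ |

Up to a factor $O(\log m)$, the number of rounds in Theorem 2 equals the classical iteration bound for exact tabular policy iteration. The results rest on three developments.

**(a)** We prove a one-sided Harnack inequality for inexact natural policy gradient (NPG). It implies that the importance weights of whole episodes have bounded variance over geometrically growing windows of actor steps (Theorem 1).

**(b)** We bound the total variation of the action-value function along the actor's path by the improvement of the objective. This allows data to be reused without importance weights (Theorem 3).

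**(c)** We construct MDPs that satisfy the assumptions of Theorem 2 but reveal only one secret key per round. They show that its dependence on $H$ is optimal up to logarithmic factors (Theorem 4).

The assumptions in the table are not nested. We do not need FND, but we need feature coverage (Assumption 2) and one uniformly random action after each restart. Our error floors also carry a logarithmic factor.

### 1.2 Related Work

**NAC with general policy classes.** Besides the works in the table, Naskar et al. (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity by fitting the compatible critic under exploratory actions. They also show that FND and a small transfer error, when imposed at every parameter, already make every policy near-optimal. Our exploratory regression and Assumption 2 are close to their conditions and to those of Agarwal et al. (2021). Our contribution is the number of rounds.

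**Large actor steps.** Geometrically increasing stepsizes give logarithmic iteration bounds for tabular policies (Xiao, 2022) and log-linear policies (Alfano and Rebeschini, 2022; Yuan et al., 2023). Alfano, Yuan and Rebeschini (2023) treat general parameterizations by assuming that the class can approximate each entire mirror descent step. We assume approximation only in the tangent space.

**Reusing data.** Zanette, Cheng and Agarwal (2021) reuse rollouts for a block of NPG steps by importance sampling, with a linear critic. This is the closest precedent for our Option I. Their block length is set by the worst-case drift of the policy, which leaves polynomially many rounds. Lin, Wang and Zhou (2024) and Montenegro et al. (2025) also analyze trajectory reuse in policy gradient methods. Bhatnagar, Borkar and Guin (2023) prove asymptotic convergence when the two time scales are exchanged.

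**Few deployments.** Huang et al. (2022) prove an $\tilde\Omega(H)$ lower bound on deployments in linear MDPs, where the obstacle is exploration. Our lower bound holds although the restart distribution already covers all features. Tan, Fan and Wei (2025) update an optimistic critic rarely, under Bellman completeness and eluder-type conditions that we do not assume.

## 2 Preliminaries

### 2.1 Problem Formulation

Consider an MDP with state space $\mathcal S$, a set $\mathcal A$ of $m\ge2$ actions, rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Put $H=1/(1-\gamma)$. The value, action-value and advantage functions of a policy $\pi$ are $V_\pi$, $Q_\pi$ and $A_\pi=Q_\pi-V_\pi$. Fix a deterministic policy $\pi^*$ that is optimal at every state, with value $V^*$. For a restart distribution $\mu$, let
$$J(\pi)=(1-\gamma)\,\mathbb E_{s\sim\mu}V_\pi(s).$$
A policy is $\epsilon$-optimal if $J(\pi^*)-J(\pi)\le\epsilon$.

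Let $\nu_0=\mu\times\mathrm{Unif}(\mathcal A)$. An *episode* of $\pi$ starts at $(s_0,a_0)\sim\nu_0$ and then follows $\pi$. It has an independent length $\ell\geq1$ with $\mathbb P(\ell>h)=\gamma^h$. Its return $G=\sum_{h<\ell}r(s_h,a_h)$ has conditional mean $Q_\pi(s_0,a_0)$.

A *round* is a batch of episodes whose policies are all chosen before any outcome of the batch is seen. In the lower bound, episodes may have arbitrary lengths and use arbitrary history-dependent policies.

### 2.2 Lazy NAC Algorithms

Policies $\pi_w$ are indexed by $w\in\mathbb R^d$. The initial parameter is $w_0=0$, and $\pi_{w_0}$ is uniform. Define the compatible features and their centered version by
$$\phi_w(s,a)=\nabla_w\log\pi_w(a|s),\qquad \psi_w(s,a)=\phi_w(s,a)-\frac1m\sum_{a'}\phi_w(s,a').$$
For a radius $R\ge1$, the exact critic is
$$\theta_w^*\in\arg\min_{\|\theta\|_2\le R}\ \mathbb E_{\nu_0}\big(Q_{\pi_w}-\psi_w^\top\theta\big)^2. \tag{1}$$
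Since $\psi_w$ is centered, replacing $Q_{\pi_w}$ by $A_{\pi_w}$ does not change the minimizers.

Fix an accuracy $\epsilon\in(0,1/2]$ and a failure probability $p\in(0,1)$. With $C_\phi,L_\phi,\kappa$ from Section 2.3 and a sufficiently large universal constant $C$, set
$$D=\log m+3,\qquad \iota=\log\frac{m\kappa HRC_\phi L_\phi}{\epsilon p},$$
$$N(\delta)=\Big\lceil \frac{Cd\kappa^2H^2\iota}{\delta^2}\Big\rceil,\qquad M(\delta)=\frac{288\kappa H^2}{\delta}.$$

> **Algorithm 1: Lazy NAC.** Start with anchor $k=0$ and repeat the following.
>
> 1. Collect $N(\delta)$ episodes of $\pi_{w_k}$.
> 2. For $t=k,k+1,\dots$, without further sampling:
>    - Give episode $i$ the label $Y_i=\min\{\rho_iG_i,\,M(\delta)\}$.
>    - *Critic:* $\theta_t\in\arg\min_{\|\theta\|_2\le R}\sum_i\big(Y_i-\psi_{w_t}(s_0^i,a_0^i)^\top\theta\big)^2$.
>    - *Actor:* $w_{t+1}=w_t+\alpha\theta_t$.
> 3. Choose the next anchor $k$ by Option I or Option II.
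>
> Output the last iterate.

**Option I (importance weights).** Set
$$\delta=\epsilon/D,\qquad T=\lceil 2L_\phi R^2\delta^{-2}+2H\delta^{-1}\rceil,\qquad \alpha=1/(\delta T),$$
and stop at $w_T$. In step $t$, an episode has weight
$$\rho=\prod_{1\le h<\ell}\frac{\pi_{w_t}(a_h|s_h)}{\pi_{w_k}(a_h|s_h)}.$$
The anchor after $k$ is $k+1+\lfloor 1/(50\alpha B_k)\rfloor$, where
$$B_k=H\min\{2,\ D/(\alpha k)\},\qquad B_0=2H. \tag{2}$$
This schedule is fixed in advance, and each round deploys a single policy.

**Option II (no importance weights).** Set $\rho_i=1$. Let $\bar\mu$ be the equal mixture of $\mu$ and the law of the state that follows a pair drawn from $\nu_0$. Let $\nu_\pi$ be the normalized discounted state-action visitation distribution of $\pi$ started from $\bar\mu$. One draw from $\nu_\pi$ costs one episode with at most one extra step.

Let $\Gamma$ be the least positive integer with $2(\log m+\Gamma+1)2^{-\Gamma}\le\epsilon$, and put
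$$L_V=H^2L_\phi+2H^3C_\phi^2,\qquad \alpha=1/\lceil4^\Gamma L_VR^2\rceil.$$
Phase $j=1,\dots,\Gamma$ consists of $2^j/\alpha$ steps and uses
$$\delta=\delta_j=2^{-j},\qquad \eta_j=\frac{\delta_j}{144\kappa H}.$$

From anchor $k$, the actor tentatively runs to the end $k'$ of the phase. One further round decides how much of this path to keep. It draws $N'=\lceil C\kappa HC_\phi^2R^24^j\iota\rceil$ independent uniform indices $i_l\in\{k,\dots,k'-1\}$ and pairs $(s_l,a_l)\sim\nu_{\pi_{w_{i_l}}}$, and forms
$$\widehat\Omega(t)=\frac{\alpha(k'-k)}{N'}\sum_{l:\,i_l<t}\Big[\big(\phi_{w_{i_l}}(s_l,a_l)^\top\theta_{i_l}\big)^2+\delta_j^2\Big].$$
The next anchor is the first $t\le k'$ with $\widehat\Omega(t)\ge\eta_j/2$, or $k'$ if there is none. Later iterates are discarded.

### 2.3 Technical Assumptions

**Assumption 1 (Smoothness).** There are $C_\phi,L_\phi\ge1$ such that, for all $(s,a)$, the map $w\mapsto\phi_w(s,a)$ is bounded in norm by $C_\phi$ and is $L_\phi$-Lipschitz.

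**Assumption 2 (Feature coverage).** There is $\kappa\ge1$ such that, for all $w,u\in\mathbb R^d$ and all $(s,a)$,
$$(\psi_w(s,a)^\top u)^2\le\kappa\|u\|_w^2,\qquad\text{where }\ \|u\|_w^2=\mathbb E_{\nu_0}(\psi_w^\top u)^2 .$$

Assumption 2 is invariant under reparameterization. It does not involve the on-policy Fisher matrix, which vanishes as the policy becomes deterministic. It holds with $\kappa=4C_\phi^2/\lambda$ if $\mathbb E_{\nu_0}\psi_w\psi_w^\top\succeq\lambda I$ for all $w$. On a finite state space it holds for every parameterization, with $\kappa=m/\min_s\mu(s)$.

Since $\phi_w(s,a)=\psi_w(s,a)-\mathbb E_{a'\sim\pi_w(\cdot|s)}\psi_w(s,a')$, Assumption 2 gives
$$\|\phi_w^\top u\|_\infty\le2\sqrt\kappa\,\|u\|_w. \tag{3}$$
In particular, the function $\phi_w^\top\theta^*_w$ does not depend on the choice of minimizer in (1). We call $\theta$ *$\delta$-accurate at $w$* if $\|\theta\|_2\le R$ and $\|\phi_w^\top(\theta-\theta_w^*)\|_\infty\le\delta/3$.

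The statewise error of a function $f$ as an estimate of $A_\pi$ is
$$\mathrm{err}_\pi(f)=\sup_s\max\Big\{\big(\mathbb E_{a\sim\pi(\cdot|s)}(f-A_\pi)^2(s,a)\big)^{1/2},\ \ (A_\pi-f)(s,\pi^*(s)),\ \ \max_af(s,a)-\max_aA_\pi(s,a)\Big\}.$$
It is at most $\|f-A_\pi\|_\infty$, and it is 1-Lipschitz in $f$ for the supremum norm.

With $\delta,\alpha,T$ as in Option I, let $\mathcal W_\epsilon$ be the set of parameters reachable from $w_0$ by at most $T$ actor steps with $\delta$-accurate critics.

**Assumption 3 (Statewise approximation, for Option I).** For all $w\in\mathcal W_\epsilon$,
$$\mathrm{err}_{\pi_w}(\phi_w^\top\theta_w^*)\le\epsilon/(3D).$$

**Assumption 4 (Mean-square approximation, for Option II).** For all $w$ and both $\nu\in\{\nu_{\pi_w},\nu_{\pi^*}\}$,
$$\mathbb E_\nu(\phi_w^\top\theta_w^*-A_{\pi_w})^2\le\zeta.$$

These are transfer errors in the sense of Agarwal et al. (2021), and ordinary approximation errors control them. Projection onto a convex set is nonexpansive, so every $\theta$ with $\|\theta\|_2\le R$ satisfies
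$$\|\theta-\theta_w^*\|_w\le\|\phi_w^\top\theta-A_{\pi_w}\|_{L^2(\nu_0)}.$$
Together with (3), this has two consequences.

- If some such $\theta$ has $\|\phi_w^\top\theta-A_{\pi_w}\|_\infty\le z$, the error in Assumption 3 is at most $(1+2\sqrt\kappa)z$.
- Suppose that for each $w$ some such $\theta$ has root-mean-square error at most $z$ under $\nu_0$ and $\nu_{\pi_w}$, and that $\nu_{\pi^*}\le C_*\nu_0$. Then Assumption 4 holds with $\sqrt\zeta=(\sqrt{C_*}+2\sqrt\kappa)z$. This is the type of condition used by Xu, Wang and Liang (2020).

For example, $z=0$ is possible for a softmax policy on a finite state space whose logits are any smooth map of $w$ with a uniformly surjective Jacobian.

## 3 Main Results

We first bound how fast action probabilities can grow. We then analyze the two options and give the lower bound.

### 3.1 A Harnack Inequality for the Actor

The first theorem concerns any sequence of policies that approximately follows NPG. It involves no parameterization.

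**Theorem 1.** *Let $\pi_0$ be uniform, and let $\pi_{t+1}=\pi_te^{\alpha f_t}$ be policies with $\mathrm{err}_{\pi_t}(f_t)\le\delta$ for $t<T$. Suppose that $\delta\le1$, $\alpha\le1/(2H)$ and $\alpha T\delta\le1$. Define $B_t$ by (2). Then, for $0\le k\le t\le T$:*

1. *$V^*(s)-V_{\pi_t}(s)+H\delta\le B_t$ for all $s$.*
2. *$\pi_t(a|s)\le e^{\alpha(t-k)B_k}\,\pi_k(a|s)$ for all $(s,a)$.*
3. *If $\alpha(t-k)B_k\le1/50$, an episode of $\pi_k$ with importance weight $\rho$ for $\pi_t$ satisfies $\mathbb E(\rho G)^2\le6H^2$.*

In particular, for $1\le t<T$,
$$\pi_{t+1}(a|s)\le e^{HD/t}\,\pi_t(a|s).$$
This bound involves neither the stepsize nor the rewards. We name it after the one-sided $1/t$ bound of Li and Yau (1986) for the heat equation. No matching lower bound holds, since bad actions lose probability exponentially fast. Importance sampling needs only the upper bound.

The trivial estimate $A_\pi\le H$ lets a batch be reused for windows of fixed length, which leads to order $1/\epsilon$ rounds. Theorem 1 lets the window grow in proportion to $t$.

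*Proof sketch.* **Step 1.** *Bounding the gap at every state.* We adapt the $O(1/t)$ analysis of tabular NPG by Agarwal et al. (2021). Errors violate monotonicity only at second order.

**Step 2.** *Bounding the growth rate.* An advantage never exceeds the optimality gap of its state.

**Step 3.** *Passing to episodes.* The KL divergence between episode laws is also bounded by the optimality gap, uniformly over starting states. The argument of Khas'minskii (1959) turns this into a moment bound without losing another factor $H$. Details are in Appendix B. ∎

### 3.2 Round Complexity under Statewise Approximation Error

**Theorem 2.** *Suppose Assumptions 1, 2 and 3 hold. Algorithm 1 with Option I uses at most*
$$51\,H(\log m+3)\log(6/\epsilon)$$
*rounds and $\tilde O(d\kappa^2H^3\epsilon^{-2})$ episodes. With probability at least $1-p$,*
$$(1-\gamma)\|V^*-V_{\pi_{w_T}}\|_\infty\le\epsilon .$$

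Here $\tilde O$ hides powers of $\iota$. The guarantee holds for the last iterate and every starting state. The computation consists of $T$ least-squares problems over a ball and the policy evaluations needed to form them. The rate $\epsilon^{-2}$ cannot be improved even for two-armed bandits.

The parameters $d,\kappa,R,C_\phi,L_\phi$ do not affect the number of rounds. In late rounds the actor may travel a distance of order $1/\epsilon$, so the base functions may change completely while the same data remain valid.

*Proof sketch.* **Step 1.** *Uniform accuracy of the critic.* One batch gives an accurate critic simultaneously for all parameters whose weighted returns have bounded second moment.

**Step 2.** *Closing the loop.* Accurate critics imply the Harnack inequality, which keeps the next iterate among those parameters.

**Step 3.** *Counting rounds.* The anchors grow geometrically with ratio $1+\Theta(1/(HD))$. Details are in Appendix C. ∎

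### 3.3 Round Complexity under Mean-Square Approximation Error

Under a mean-square assumption, the Harnack inequality may fail at rare states. A different argument still gives polylogarithmically many rounds, at the price of a factor $\kappa$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold, with $\sqrt\zeta\le c\,\epsilon/\log(m/\epsilon)$ for a sufficiently small universal constant $c>0$. With probability at least $1-p$, Algorithm 1 with Option II returns an $\epsilon$-optimal policy after*
$$O\big(\kappa H\log^2(m/\epsilon)\big)$$
*rounds and $\tilde O\big((d\kappa^3H^3+\kappa^2H^2C_\phi^2R^2)\,\epsilon^{-2}\big)$ episodes.*

Thus the usual error floor $\sqrt\zeta$ is reached up to a logarithmic factor.

*Proof sketch.* **Step 1.** *Charging drift to improvement.* The squared Fisher norm of a step bounds the change of $Q_\pi$ from above and the improvement of the objective from below.

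**Step 2.** *Testing the tentative path.* The statistic $\widehat\Omega$ estimates the sum of these squared norms, so it detects when the labels become stale.

**Step 3.** *Counting rounds.* In phase $j$, both the remaining improvement and the tolerated drift scale as $2^{-j}$. Details are in Appendix D. ∎

### 3.4 A Lower Bound on the Number of Rounds

**Theorem 4.** *Let $n$ be an integer with $5\log_2H\le n\le H/100$, and let $\epsilon=1/20$. There are a log-linear policy class, a restart distribution and a finite family of MDPs with $m=2^n$ actions such that:*

1. *On every MDP of the family, Assumptions 1, 2 and 3 hold with $d\le H$, $\kappa=8H$, $R=H^2$ and $C_\phi=L_\phi=1$.*
2. *Any algorithm that uses fewer than $\lfloor H/(100n)\rfloor$ rounds, and returns an $\epsilon$-optimal policy with probability at least $1/2$ on every MDP of the family, needs at least $2^n/H$ episodes in the worst case.*

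Take $n=\lceil\log^2H\rceil$ with $H$ large. Theorem 2 solves these instances with $O(H\log^2H)$ rounds and polynomially many samples. Theorem 4 shows that polynomially many samples require $\Omega(H/\log^2H)$ rounds.

The construction uses the fact that Assumption 3 is imposed only on $\mathcal W_\epsilon$. We do not claim the lower bound when compatibility holds at every parameter, or for a constant number of actions.

*Proof sketch.* **Step 1.** *Chaining keys.* Playing key $j$ is the only way to observe key $j+1$.

**Step 2.** *Preserving compatibility.* The prize for key $j$ has negligible effect on values until NPG has learned that key.

**Step 3.** *Limiting information.* Except by guessing, one round reveals at most one new key. Details are in Appendix E. ∎

## 4 Conclusion

Moving base functions require the critic to be refitted often, but under feature coverage they do not require new data often. Natural actor-critic with a nonlinear policy needs about as many rounds of sampling as the classical bound for tabular policy iteration, and keeps the $\epsilon^{-2}$ sample rate. It remains open whether the factor $\log(1/\epsilon)$ is necessary, and whether feature coverage can be replaced by coverage of the optimal policy alone.

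# Appendices

## A Supporting Lemmas

The first lemma collects three known facts: the performance difference identity (Kakade and Langford, 2002), the policy gradient theorem (Sutton et al., 1999), and smoothness of the value (Mondal and Aggarwal, 2024, Lemma 2).

**Lemma 1.** *For all policies $\pi,\pi'$ and states $s$,*
$$V_{\pi'}(s)-V_\pi(s)=\mathbb E_{\pi'}\Big[\sum_{h\ge0}\gamma^hA_\pi(s_h,a_h)\,\Big|\,s_0=s\Big].$$
*Under Assumption 1,*
$$\nabla_wV_{\pi_w}(s)=\mathbb E_{\pi_w}\Big[\sum_{h\ge0}\gamma^h(A_{\pi_w}\phi_w)(s_h,a_h)\,\Big|\,s_0=s\Big],$$
*and this gradient is $L_V$-Lipschitz in $w$.*

The second lemma is proved in Appendix F. Fix an anchor policy and $\delta\in(0,1]$. Let $Y_w$ be the label that an episode of the anchor policy receives when the current parameter is $w$, under either option. Call $w$ *supported* if
$$\mathbb EY_w^2\le6H^2\qquad\text{and}\qquad \big\|\mathbb E[Y_w\mid s_0,a_0]-Q_{\pi_w}\big\|_{L^1(\nu_0)}\le\frac{\delta}{24\kappa}. \tag{4}$$
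For a fixed $w$, this property does not depend on the sampled batch.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $U\ge1$, $p'\in(0,1)$ and $\Xi=2\kappa HRUC_\phi L_\phi/(\delta p')$. Suppose the batch has at least $C_0d\kappa^2H^2\delta^{-2}\log\Xi$ episodes, where $C_0$ is a universal constant. Then, with probability at least $1-p'$, the least-squares critic is $\delta$-accurate simultaneously at all supported $w$ with $\|w\|_2\le U$.*

## B Proof of Theorem 1

Write $V_i=V_{\pi_i}$, $A_i=A_{\pi_i}$ and $W_i=V^*-V_i\ge0$.

**Step 1.** *Bounding the gap at every state.* Clearly $W_t+H\delta\le2H$. Now let $t\ge1$ and $\tau=\alpha t$, so that $\delta\le1/\tau$.At every state $s$,
$$\alpha\sum_{i<t}A_i(s,\pi^*(s))\le\log\frac{\pi_t(\pi^*(s)|s)}{\pi_0(\pi^*(s)|s)}+\tau\delta\le\log m+1.$$
Lemma 1 with $\pi'=\pi^*$ therefore gives
$$\frac1t\sum_{i<t}W_i\le\frac{H(\log m+1)}{\tau}. \tag{5}$$

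Next, $A_i$ has mean zero under $\pi_i$. So at each state
$$\mathbb E_{a\sim\pi_{i+1}}A_i=\mathbb E_{a\sim\pi_i}\big[(e^{\alpha f_i}-1)A_i\big].$$
Since $f_i\le H+\delta\le2H$, we have $\alpha f_i\le1$, and hence $|e^{\alpha f_i}-1|\le2\alpha|f_i|$. The integrand is negative only when $f_i$ and $A_i$ have opposite signs. In that case $|f_i||A_i|\le(f_i-A_i)^2/4$. It follows that
$$\mathbb E_{a\sim\pi_{i+1}}A_i\ge-\alpha\delta^2/2.$$
By Lemma 1, $W_{i+1}\le W_i+H\alpha\delta^2/2$. Combining this with (5),
$$W_t+H\delta\le\frac{H(\log m+1)}\tau+\frac{H\tau\delta^2}2+H\delta\le\frac{HD}\tau.$$
This proves part 1.

**Step 2.** *Bounding the growth rate.* Since $Q_{\pi_i}(s,a)\le V^*(s)$,
$$f_i(s,a)\le\max_{a'}A_i(s,a')+\delta\le W_i(s)+\delta\le B_i.$$
The sequence $B_i$ is nonincreasing. Summing over $k\le i<t$ proves part 2.

**Step 3.** *Passing to episodes.* Put $b=\alpha(t-k)B_k\le1/50$ and
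$$\mathrm{kl}(s)=\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi_k(\cdot|s)\big).$$
Part 2 gives $\pi_t\le e^b\pi_i$ for $k\le i\le t$. Hence
$$\mathrm{kl}(s)=\alpha\sum_{i=k}^{t-1}\mathbb E_{a\sim\pi_t}f_i(s,a)\le\alpha\sum_{i=k}^{t-1}\big(\mathbb E_{a\sim\pi_t}A_i(s,a)+e^b\delta\big).$$
By Lemma 1 and part 1, for every starting state $s$,
$$\mathbb E_{\pi_t}\Big[\sum_{h\ge0}\gamma^h\,\mathrm{kl}(s_h)\,\Big|\,s_0=s\Big]\le\alpha\sum_{i=k}^{t-1}\big(V_t(s)-V_i(s)+e^bH\delta\big)\le be^b. \tag{6}$$

For $0<x\le e^b$,
$$x^5-1-5(x-1)\le20e^{4b}\,(x\log x-x+1).$$
Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives satisfy $20x^3\le20e^{4b}/x$. Apply this to the ratio $x(s,a)=\pi_t(a|s)/\pi_k(a|s)$ and average under $\pi_k$:
$$\mathbb E_{a\sim\pi_t}x(s,a)^4=\mathbb E_{a\sim\pi_k}x(s,a)^5\le1+g(s),\qquad g:=20e^{4b}\,\mathrm{kl}\ge0. \tag{7}$$
By (6), the expected discounted sum of $g$ under $\pi_t$ is at most $20be^{5b}\le1/2$ from every state.

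Now consider an episode of $\pi_t$. All products below run over $1\le h<\ell$. Expand
$$\prod_h(1+g(s_h))=\sum_{q\ge0}\ \sum_{1\le h_1<\dots<h_q<\ell}g(s_{h_1})\cdots g(s_{h_q}).$$
Sum first over the last index, using the Markov property and the memorylessness of $\ell$. By induction, the $q$-th term has expectation at most $2^{-q}$. So the product has expectation at most $2$.

By (7) and successive conditioning,
$$\mathbb E_{\pi_t}\prod_h\frac{x(s_h,a_h)^4}{1+g(s_h)}\le1.$$
The geometric mean of these two products is $\rho^2$. Cauchy–Schwarz therefore gives $\mathbb E_{\pi_t}\rho^2\le\sqrt2$.

Finally, $G\le\ell$ and $\mathbb E\ell^4\le24H^4$. Thus
$$\mathbb E_{\pi_k}(\rho G)^2=\mathbb E_{\pi_t}[\rho G^2]\le2^{1/4}\sqrt{24}\,H^2\le6H^2.\qquad∎$$

## C Proof of Theorem 2

Let $K=51HD\log(6/\epsilon)$. Step 3 shows that the deterministic schedule has at most $K$ rounds.

**Step 1.** *Uniform accuracy of the critic.* Every iterate has norm at most $U=\alpha TR=R/\delta$. Apply Lemma 2 to each round, conditionally on the earlier rounds, with $p'=p/K$. Here $\log\Xi=O(\iota)$, so $N(\delta)$ episodes suffice. With probability at least $1-p$, the conclusion of the lemma holds in all rounds. We work on this event.

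**Step 2.** *Closing the loop.* We show by induction that each $\theta_t$ is $\delta$-accurate at $w_t$.

Suppose this holds before step $t$. Then $w_0,\dots,w_t\in\mathcal W_\epsilon$. For $i<t$, define $f_i=\alpha^{-1}\log(\pi_{w_{i+1}}/\pi_{w_i})$. Assumption 1 gives
$$\|f_i-\phi_{w_i}^\top\theta_i\|_\infty\le\alpha L_\phi R^2/2\le\delta/4.$$
Adding the critic's error and the error in Assumption 3,
$$\mathrm{err}_{\pi_{w_i}}(f_i)\le\delta/4+\delta/3+\delta/3\le\delta.$$
Also $\alpha\le1/(2H)$ and $\alpha T\delta=1$. So Theorem 1 applies to $\pi_{w_0},\dots,\pi_{w_t}$.

Let $k$ be the anchor in use at step $t$. The schedule ensures $\alpha(t-k)B_k\le1/50$, so $\mathbb E(\rho G)^2\le6H^2$. The untruncated label satisfies $\mathbb E[\rho G\mid s_0,a_0]=Q_{\pi_{w_t}}(s_0,a_0)$. Truncation introduces an $L^1$ bias of at most
$$\frac{\mathbb E(\rho G)^2}{M(\delta)}\le\frac\delta{48\kappa}.$$
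Hence $w_t$ is supported. Lemma 2 holds at all supported parameters simultaneously, so it applies even though $w_t$ depends on the batch. Thus $\theta_t$ is $\delta$-accurate.

Part 1 of Theorem 1 now gives
$$\|V^*-V_{\pi_{w_T}}\|_\infty\le\frac{HD}{\alpha T}=H\epsilon.$$

**Step 3.** *Counting rounds.* The round with anchor $k$ increases $\alpha k$ by at least $1/(50B_k)$.

While $\alpha k\le D/2$, this increase is at least $1/(100H)$. There are at most $50HD+1$ such rounds.

Every later round multiplies $\alpha k$ by at least $1+1/(50HD)$, and the algorithm stops at $\alpha T=D/\epsilon$. There are at most $(50HD+1)\log(2/\epsilon)+1$ such rounds.

The total is at most $K$. The number of episodes is at most $KN(\delta)=\tilde O(d\kappa^2H^3\epsilon^{-2})$. ∎

## D Proof of Theorem 3

Minimality of $\Gamma$ gives $2^\Gamma=O(\log(m/\epsilon)/\epsilon)$. For small enough $c$ we therefore have $\sqrt\zeta\le\delta_j/3$ in every phase.

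For a step $t$ of phase $j$, tentative or kept, write $A_t,V_t,Q_t,\bar\nu_t$ for $A_\pi,V_\pi,Q_\pi,\nu_\pi$ at $\pi=\pi_{w_t}$. Put
$$f_t=\phi_{w_t}^\top\theta_t,\qquad \omega_t=\alpha\big(\mathbb E_{\bar\nu_t}f_t^2+\delta_j^2\big),\qquad \Delta_t=(1-\gamma)\,\mathbb E_{\bar\mu}(V^*-V_t).$$

**Step 1.** *Charging drift to improvement.* Suppose $\theta_t$ is $\delta_j$-accurate. Then $f_t-A_t$ has $L^2$ norm at most $2\delta_j/3$ under both $\bar\nu_t$ and $\nu_{\pi^*}$.

Lemma 1 gives $\Delta_t=\mathbb E_{\nu_{\pi^*}}A_t$. Since $\alpha L_\phi R^2/2\le\delta_j/3$,
$$\alpha\Delta_t\le\mathbb E_{\nu_{\pi^*}}\log\frac{\pi_{w_{t+1}}}{\pi_{w_t}}+\alpha\delta_j. \tag{8}$$

Lemma 1 and $\alpha L_VR^2\le\delta_j^2$ also give, for every $s$,
$$\Big|V_{t+1}(s)-V_t(s)-\alpha\,\mathbb E_{\pi_{w_t}}\Big[\sum_h\gamma^h(A_tf_t)(s_h,a_h)\,\Big|\,s_0=s\Big]\Big|\le\frac{\alpha\delta_j^2}2. \tag{9}$$
Average (9) over $\bar\mu$ and use $Af\ge\frac12f^2-\frac12(f-A)^2$. This yields
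$$\Delta_t-\Delta_{t+1}\ge\frac\alpha2\,\mathbb E_{\bar\nu_t}f_t^2-\alpha\delta_j^2 .$$
Consequently,
$$\Delta_{t+1}\le\Delta_t+\alpha\delta_j^2,\qquad \omega_t\le2(\Delta_t-\Delta_{t+1})+3\alpha\delta_j^2. \tag{10}$$

The law of the state that follows a draw from $\nu_0$ is at most $2\bar\mu$. Using (9) with $|Af|\le\frac32f^2+\frac12(f-A)^2$,
$$\|Q_{t+1}-Q_t\|_{L^1(\nu_0)}\le2\|V_{t+1}-V_t\|_{L^1(\bar\mu)}\le3H\omega_t. \tag{11}$$

**Step 2.** *Testing the tentative path.* Consider anchor $k$, and suppose the conclusion of Lemma 2 holds for its batch with $U=2^{\Gamma+1}R$. Let $\Omega(t)=\sum_{i=k}^{t-1}\omega_i$.

We claim that every tentative step $t$ with $\Omega(t)\le\eta_j$ has a $\delta_j$-accurate critic. By induction, (11) holds for the earlier steps, so
$$\|Q_t-Q_k\|_{L^1(\nu_0)}\le3H\eta_j=\frac{\delta_j}{48\kappa}.$$
Moreover $\mathbb EG^2\le2H^2$, so truncation adds a bias of at most $\delta_j/(48\kappa)$. Thus $w_t$ is supported, which proves the claim.

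Now condition on the tentative path. For each $t$, $\widehat\Omega(t)$ is the average of $N'$ independent variables with mean $\Omega(t)$ and values in $[0,2^{j+1}C_\phi^2R^2]$. Both $\Omega$ and $\widehat\Omega$ are nondecreasing.

Let $t^-$ be the last index with $\Omega(t^-)<\eta_j/4$. Let $t^+$ be the first index with $\Omega(t^+)>\eta_j$, if there is one. The multiplicative Chernoff bounds give
$$\widehat\Omega(t^-)<\eta_j/2\le\widehat\Omega(t^+),$$
except with probability at most
$$2\exp\Big(-\frac{N'\eta_j}{24\cdot2^jC_\phi^2R^2}\Big).$$
By the choice of $N'$, the exponent is an arbitrarily large multiple of $\iota$ when $C$ is large.

On this event every kept step is accurate. Furthermore, either the phase ends or the kept steps have $\sum\omega_t\ge\eta_j/4$.

**Step 3.** *Counting rounds.* Put $D'=\log m+\Gamma$, and suppose that the events of Step 2 have held so far. Summing (8) over the kept steps gives
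$$\alpha\sum_t\Delta_t\le\log m+\sum_{j\le\Gamma}2^j\delta_j=D'.$$
So the average of $\Delta_t$ over a completed phase $j$ is at most $D'\delta_j$. By the first inequality in (10), the gap at the end of that phase is at most $(D'+1)\delta_j$. The initial gap is at most $1$.

By the second inequality in (10), the kept steps of phase $j$ satisfy
$$\sum_t\omega_t\le4(D'+1)\delta_j+3\delta_j.$$
Dividing by $\eta_j/4$ shows that a phase has $O(\kappa HD')$ anchors. In total there are $O(\kappa HD'\Gamma)=O(\kappa H\log^2(m/\epsilon))$ anchors, each costing two rounds.

Take a union bound over this many anchors. With probability at least $1-p$, all the events of Step 2 hold and the algorithm ends within this count. Since $\mu\le2\bar\mu$, the output has suboptimality at most $2(D'+1)2^{-\Gamma}\le\epsilon$. Each anchor uses $N(\delta_j)+N'$ episodes, which gives the stated sample bound. ∎

## E Proof of Theorem 4

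The conditions on $n$ imply $m\ge H^5$, $n\ge12$, $D\le n$ and $\gamma\ge0.99$.

**Step 1.** *Chaining keys.* Let $\Lambda=\lfloor H/(100n)\rfloor$, $\mathcal A=\{\pm1\}^n$ and $a^\circ=(1,\dots,1)$. For $1\le j\le\Lambda$, put
$$c_j=\frac14+\frac j{4\Lambda}.$$
An MDP of the family is specified by keys $x_1,\dots,x_\Lambda\in\mathcal A$. Put $x_{\Lambda+1}=a^\circ$. The states are as follows, with zero reward unless stated otherwise.

- The *clock* is absorbing and pays $\mathbf 1\{a=a^\circ\}$.
- For $1\le j\le\Lambda$, *sink* $j$ is absorbing and pays $c_j$. *Blank* $j$ moves to sink $j$. *Prize* $j$ moves to the clock under $a^\circ$, and to sink $j$ otherwise.
- There is a *lock* $(j,i,b)$ for each level $0\le j\le\Lambda$, index $1\le i\le n$ and sign $b=\pm1$. It is *marked* if $b=x_{j+1,i}$. Locks of level $0$ are absorbing and pay $1$ if marked.
- At a lock of level $j\ge1$, action $a$ leads with probability $1/2$ to $(j-1,i',a_{i'})$, with $i'$ uniform. Otherwise it leads to prize $j$ if the lock is marked and $a=x_j$, and to blank $j$ if not.
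- The *start* state moves to the marked lock $(\Lambda,1,+1)$.

The parameter is $w=(u,y_1,\dots,y_\Lambda,z_1,\dots,z_\Lambda)$, with $u,y_j\in\mathbb R$ and $z_j\in\mathbb R^n$. Thus $d=1+\Lambda+n\Lambda\le H$. We add one *probe* state for each coordinate.

- The probe of $u$ pays $\mathbf 1\{a_1=1\}$ and moves to sink $1$.
- The probe of $y_j$ moves to the clock if $a_1=1$, and to sink $j$ otherwise.
- The probe of $z_{j,i}$ moves to $(j-1,i,a_1)$.

The distribution $\mu$ gives mass $1/2$ to the start state and $1/(2d)$ to each probe. The policy is a softmax with the following logits, none of which depends on the keys.

| State | Logit of action $a$ |
|---|---|
| clock | $u\,\mathbf 1\{a=a^\circ\}$ |
| prize $j$ | $y_j\,\mathbf 1\{a=a^\circ\}$ |
| lock of level $j\ge1$ | $\langle z_j,a\rangle/(4n)$ |
| probe of a coordinate | that coordinate times $\mathbf 1\{a_1=1\}$ |
| any other state | $0$ |

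Assumption 1 holds with $C_\phi=L_\phi=1$. Also $\|\psi_w\|_2\le1$ and $\mathbb E_{\nu_0}\psi_w\psi_w^\top=I/(8d)$, so Assumption 2 holds with $\kappa=8H$.

Under optimal play, prize $j$ has value $\gamma H$ and blank $j$ has value $\gamma Hc_j$. A marked lock is worth at least as much as an unmarked lock of the same level. Hence we may take $\pi^*$ to play $x_j$ at every lock of level $j\ge1$.

**Step 2.** *Preserving compatibility.* For a given $w$, let $v$ be the probability of $a^\circ$ at the clock, and let $q_j$ be the probability of $x_j$ at level $j$. Let $\xi_j$ be the value of prize $j$ minus that of blank $j$.

Each coordinate of $\theta^*_w$ is the difference between the two action values at its probe. Therefore
$$\theta^*_u=1,\qquad\theta^*_{y_j}=\gamma H(v-c_j),\qquad\theta^*_{z_j}=g_jx_j,$$
where, with $\Phi(y)=\log(e^y+m-1)$,
$$g_1=\gamma H,\qquad g_{j+1}=\frac{\gamma^2}2q_j\xi_j,\qquad \xi_j=\Phi'(y_j)\,\theta^*_{y_j}.$$
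This vector has norm at most $H\sqrt d\le R$. The residual $A_{\pi_w}-\phi_w^\top\theta^*_w$ vanishes except at marked locks of levels $j\ge1$. There it equals
$$\frac\gamma2\,\xi_j\big(\mathbf 1\{a=x_j\}-q_j\big). \tag{12}$$

Consider any path of $\delta$-accurate steps. The probes show that each coordinate of $\theta_t-\theta^*_{w_t}$ is at most $2\delta/3$ in absolute value. Since $\alpha T\delta=1$,
$$\Big\|w_t-\alpha\sum_{l<t}\theta^*_{w_l}\Big\|_\infty\le1. \tag{13}$$
The same bound on the critic's error shows that $u$, and hence $v$, increases along the path.

Suppose $y_j>1$ at step $t$. By (13), $v>c_j$ at some earlier step, and so also at step $t$. This forces $u>\log((m-1)/3)$. Using (13) again,
$$y_j>1\quad\Longrightarrow\quad v>c_j\ \text{ and }\ \alpha t\ge n/2. \tag{14}$$

*Claim.* Whenever $y_j>1$, we have $x_{j,i}z_{j,i}\ge2n^2$ for all $i$, and hence $1-q_j\le ne^{-n}\le1/m$.

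For $j=1$, (13) and (14) give $x_{1,i}z_{1,i}\ge\gamma Hn/2-1\ge2n^2$.

Assume the claim for $j$ at all steps. If $y_j\le1$, then $|\xi_j|\le3H/m$. Hence $|(1-q_j)\xi_j|\le3H/m$ at every step.

Since $0\le\Phi'\le1$, $\Phi''\le1/4$ and $\alpha R^2\le\delta/2$, one step increases $\Phi(y_j)$ by at most $\alpha\xi_j+\alpha\delta$. Sum over the steps before $t$, using $\alpha t\le1/\delta\le H$ and $\Phi(y)-\Phi(0)\ge y-n$:
$$\alpha\sum_{l<t}(q_j\xi_j)(w_l)\ge y_j-n-1-\frac{3H^2}m\ge y_j-n-2,$$
where $y_j$ is evaluated at step $t$.

If $y_{j+1}>1$ at step $t$, then (13) and (14) give
$$y_j\ge y_{j+1}-2+\frac{\gamma H\alpha t}{4\Lambda}\ge12n^2.$$
Therefore
$$x_{j+1,i}z_{j+1,i}\ge\frac{\gamma^2}2(12n^2-n-2)-1\ge2n^2.$$
This proves the claim.

We now bound the three parts of the statewise error at a marked lock of level $j$. If $y_j\le1$, the residual (12) is at most $3H/m$ in absolute value. If $y_j>1$, then:

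- its on-policy mean square is at most $H^2q_j(1-q_j)\le H^2/m$;
- its absolute value at the optimal action $x_j$ is at most $H/m$;
- by (14), $g_j\ge0$, so $\phi_w^\top\theta^*_w$ is maximized at $x_j$, where it exceeds $A_{\pi_w}$ by at most $H/m$.

Thus, throughout $\mathcal W_\epsilon$,
$$\mathrm{err}_{\pi_w}(\phi_w^\top\theta^*_w)\le\frac{3H}{\sqrt m}\le\frac1{60D}=\frac\epsilon{3D}.$$
This is Assumption 3.

**Step 3.** *Limiting information.* Draw the keys independently and uniformly. Consider an algorithm with at most $\Lambda-1$ rounds and at most $N$ episodes.

Define a modified experiment in which, during round $l$, all locks of levels $j\ge l$ lead to blank $j$ in place of prize $j$. In this experiment, the data of the first $l$ rounds depend on the keys only through $x_1,\dots,x_l$.

An episode visits the levels in decreasing order. So an action taken at a level $j\ge l$ in round $l$ depends only on earlier rounds and on a part of its episode that carries no information about the keys. It is independent of $x_j$, and equals $x_j$ with probability $1/m$.

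The true and modified experiments can be coupled to agree unless such a guess is correct. They therefore differ with probability at most $N\Lambda/m$.

Let $\hat q$ be the probability that the output policy plays $x_\Lambda$ at $(\Lambda,1,+1)$. In the modified experiment the output is independent of $x_\Lambda$, so $\mathbb P(\hat q\ge1/2)\le2/m$.

At that lock, any other action loses at least $\gamma^2H(1-c_\Lambda)/2=\gamma^2H/4$. Hence the output has suboptimality at least $\gamma^3(1-\hat q)/8$. This exceeds $1/20$ when $\hat q<1/2$.

The average success probability is therefore at most $(N\Lambda+2)/m$. For this to be at least $1/2$, we need $N\ge m/H$. ∎

## F Proof of Lemma 2

Put $\sigma=\delta/(6\sqrt\kappa)$. Let $\mathcal Z\subset\mathbb R^{3d}$ be the set of triples $(w,\theta,u)$ such that:

- $w$ is supported and $\|w\|_2\le U$;
- $\theta$ minimizes (1);
- $\|\theta+u\|_2\le R$ and $\|u\|_w=\sigma$.

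For such a triple and one episode, write $\psi=\psi_w(s_0,a_0)$ and define
$$Z=(Y_w-\psi^\top\theta)^2-\big(Y_w-\psi^\top(\theta+u)\big)^2=2(\psi^\top u)(Y_w-\psi^\top\theta)-(\psi^\top u)^2.$$

First-order optimality of $\theta$ gives $\mathbb E[(\psi^\top u)(Q_{\pi_w}-\psi^\top\theta)]\le0$. Assumption 2 gives $|\psi^\top u|\le\sqrt\kappa\,\sigma$. So, by (4),
$$\mathbb EZ\le2\sqrt\kappa\,\sigma\cdot\frac{\delta}{24\kappa}-\sigma^2=-\frac{\sigma^2}2.$$

The function $\psi_w^\top\theta$ is the projection of $Q_{\pi_w}$ onto a convex set containing $0$. Hence $\|\theta\|_w\le H$ and $|\psi^\top\theta|\le\sqrt\kappa H$. Together with $\mathbb EY_w^2\le6H^2$ and $0\le Y_w\le M(\delta)$, this gives
$$\mathbb EZ^2\le C_1\kappa H^2\sigma^2,\qquad|Z|\le C_1\kappa H^2$$
for a universal constant $C_1$.

Let $\bar Z$ be the average of $Z$ over the $N$ episodes of the batch. Bernstein's inequality gives, for a universal constant $c_1>0$,
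$$\mathbb P\big(\bar Z\ge-\sigma^2/4\big)\le\exp\Big(-\frac{c_1N\sigma^2}{\kappa H^2}\Big). \tag{15}$$

We now make this bound uniform over $\mathcal Z$. For an episode of length $\ell$, $\log\rho$ is $\ell C_\phi$-Lipschitz in $w$. The map $x\mapsto\min\{e^xG,M(\delta)\}$ is $M(\delta)$-Lipschitz. So $Y_w$ is $M(\delta)\ell C_\phi$-Lipschitz in $w$.

By Markov's inequality, the average episode length is at most $2H/p'$ with probability at least $1-p'/2$. On that event, $\bar Z$ is Lipschitz in $(w,\theta,u)$ with constant $\Xi^{O(1)}$.

Choose a deterministic net inside $\mathcal Z$, of size $\Xi^{O(d)}$, fine enough that on this event moving to the nearest net point changes $\bar Z$ by at most $\sigma^2/8$. Apply (15) at every net point. For large enough $C_0$, with probability at least $1-p'$ we have $\bar Z<0$ on all of $\mathcal Z$.

On this event, let $w$ be supported with $\|w\|_2\le U$, and let $\hat\theta$ be an empirical minimizer. Suppose $\|\hat\theta-\theta^*_w\|_w>\sigma$. Take the point on the segment from $\theta^*_w$ to $\hat\theta$ at $\|\cdot\|_w$-distance $\sigma$ from $\theta^*_w$. By convexity, its empirical loss is at most that of $\theta^*_w$. This gives a triple in $\mathcal Z$ with $\bar Z\ge0$, a contradiction.

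Hence $\|\hat\theta-\theta^*_w\|_w\le\sigma$, and (3) gives $\|\phi_w^\top(\hat\theta-\theta^*_w)\|_\infty\le\delta/3$. ∎
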